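# An Optimal Restricted Isometry Property for Interleaved Unitary Matrices with Arbitrary Row Mixing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Many acquisition systems observe the transform coefficients $Ux$ of a sparse signal only through a mixing matrix $R$ imposed by the hardware. Bajwa, Sayeed, and Nowak introduced this model and established the restricted isometry property (RIP), with several excess logarithms, for one family of mixing matrices. We treat every mixing matrix with unit-norm columns, assuming that the coefficients pass through a random signed permutation before they are mixed. For a $p\times p$ unitary matrix $U$ of bounded coherence, we prove that the resulting matrix has the RIP of order $S$ with high probability if and only if, up to constants, the stable rank of $R$ is at least $S\log(ep/S)$. Every unit-norm tight frame therefore performs as well as a Gaussian matrix, even one that only adds coefficients in pairs. The result follows from a logarithm-free embedding theorem for general incoherent convex sets. That theorem also shows that a random pairing of any bounded orthonormal system produces a Kashin splitting. As an application, we show that an antenna array with one connection per antenna can estimate all sparse channels with an order-optimal number of receiver chains.

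## I. INTRODUCTION

### A. Background

Compressive sensing seeks to recover a vector $x\in\mathbb C^p$ with at most $S$ nonzero entries from $n\ll p$ measurements $y=Ax$. The following property guarantees that this can be done stably, efficiently, and for all such vectors at once [1].

*Definition 1:* For $\delta\in(0,1)$, we write $A\in RIP(S,\delta)$ if every $S$-sparse vector $x$ satisfies
$$\big|\,\|Ax\|_2^2-\|x\|_2^2\,\big|\le\delta\|x\|_2^2 .$$

Gaussian matrices have this property with $n=O(\delta^{-2}S\log(ep/S))$ rows, and for small fixed $\delta$ no matrix does better [1, Chs. 9–10].

Physical systems more often measure in a transform domain, described by a unitary matrix $U$ with coherence $\mu_U=\sqrt p\max_{i,j}|u_{i,j}|$. Randomly selected rows of $U$ also give the RIP, at the cost of further logarithms [2]–[4]. For $\mu_U=1$ and fixed $\delta$, Burstein, Iosevich, and Krause [5] recently reduced the number of rows to $O(S\log(2S)\log(ep/S))$. The factor $\log S$ cannot be removed for the Walsh–Hadamard matrix [6].

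### B. Interleaved Structurally-Subsampled Unitary Matrices

Bajwa, Sayeed, and Nowak [7] observed that many systems have no access to individual transform coefficients. Their *structurally-subsampled unitary matrices* consist of rows of a product $RU$, where the *row-mixing matrix* $R$ represents the constraints of the system. They analyzed the case in which each row of $R$ adds $k$ consecutive coefficients with random signs, which includes the random demodulator [8]. In that case they obtained the RIP from $O(\mu_U^2S\log^3p\log^2S)$ rows. Zhang et al. [9] later used the chaos bound of [10] to treat all randomly signed unit-norm tight frames, with $O(\delta^{-2}\mu_U^2S\log^2S\log^2p)$ rows.

The model raises two basic questions. Which mixing matrices permit compressive sensing, and how many measurements does the constraint cost? We answer both for systems in which the order of the coefficients can be randomized along with their signs.

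*Definition 2:* Let $\pi$ be a uniformly random permutation of $\{1,\dots,p\}$, and let $\varepsilon_1,\dots,\varepsilon_p$ be Rademacher variables, independent of each other and of $\pi$. The *interleaver* $\Pi$ is defined by $(\Pi x)_i=\varepsilon_ix_{\pi(i)}$. Given a unitary matrix $U$ and a fixed matrix $R\in\mathbb C^{n\times p}$ with unit-norm columns, the *interleaved matrix generated from* $(R,U)$ is
$$A=R\,\Pi\,U .$$

Any selection of rows is regarded here as part of $R$. The only feature of $R$ that will matter is its *stable rank*
$$\operatorname{sr}(R)=\|R\|_F^2/\|R\|_2^2=p/\|R\|_2^2 .$$
The stable rank equals $n$ when $R$ is a tight frame, that is, when $RR^{\mathsf H}=(p/n)I_n$. Examples are the block-sum matrix $I_n\otimes[1\ \cdots\ 1]$ and any $n$ suitably scaled rows of a Fourier matrix, including the $n$ lowest frequencies.

### C. Main Result

*Theorem 1:* Let $A$ be the interleaved matrix generated from $(R,U)$, and let $1\le S\le p$ and $\delta\in(0,1)$.

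(a) There is an absolute constant $c_1$ such that, for any $z\ge1$, the condition
$$\operatorname{sr}(R)\ge c_1z\,\delta^{-2}\mu_U^2\,S\log(ep/S)\tag{1}$$
implies that $A\in RIP(S,\delta)$ with probability at least $1-p^{-z}$.

(b) Conversely, if $A\in RIP(S,\delta)$ with probability at least $9/10$, then $\operatorname{sr}(R)\ge c_2S\log(ep/S)$, where $c_2>0$ depends only on an upper bound for $\mu_U$.

*Remark 1:* For tight frames and bounded coherence, (1) is the Gaussian condition, for all $S$ and with the same dependence on $\delta$. The matrix $R$ need not be dense or random, and it may have repeated columns. For instance, adding the rows of a Fourier matrix in random signed pairs gives a $p/2\times p$ matrix with the RIP of order proportional to $p$.

We deduce part (a) from a theorem that does not involve sparsity.

*Definition 3:* A compact convex subset $K$ of the Euclidean unit ball of $\mathbb C^p$ is *$\tau$-incoherent* if there is a lower semicontinuous function $\Psi:K\to[0,\tau^2]$ such that
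$$\Psi(\lambda x+(1-\lambda)y)\le\lambda\Psi(x)+(1-\lambda)\Psi(y)-\tfrac12\lambda(1-\lambda)\|x-y\|_\infty^2\tag{2}$$
for all $x,y\in K$ and $\lambda\in[0,1]$.

*Theorem 2:* Let $K$ be $\tau$-incoherent, let $B>0$ bound $\|x\|_\infty$ on $K$, and put $\beta=B/\sqrt{\log(1+pB^2)}$. Let $R$ have unit-norm columns. For $u\ge1$, define $\Delta_u=(\tau+\beta\sqrt u)\|R\|_2$. Then, with probability at least $1-e^{-u}$,
$$Z\overset{def}{=}\sup_{x\in K}\big|\,\|R\Pi x\|_2^2-\|x\|_2^2\,\big|\le c_3(\Delta_u+\Delta_u^2),\tag{3}$$
where $c_3$ is an absolute constant.

The case in which $R$ adds coordinates in pairs already has consequences outside compressive sensing.

*Corollary 1:* Let $p$ be even. Split $\{1,\dots,p\}$ uniformly at random into pairs $(a_i,b_i)$, and let $s_i$ be independent random signs. Each of the following holds with probability at least $1/2$, for an absolute constant $C$.

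(a) If $\varphi_1,\dots,\varphi_p$ are orthonormal functions on a probability space and $\|\varphi_j\|_{L_4}\le\mu$, then
$$\|f\|_{L_2}\le C\mu^2\|f\|_{L_1}$$
on both of the orthogonal subspaces $\operatorname{span}\{\varphi_{a_i}+s_i\varphi_{b_i}\}$ and $\operatorname{span}\{\varphi_{a_i}-s_i\varphi_{b_i}\}$.

(b) If $\sum_{j=1}^p w_jw_j^{\mathsf H}=I_d$ and $\|w_j\|_2^2\le\eta\le1$, then
$$\Big\|\sum_i(w_{a_i}+s_iw_{b_i})(w_{a_i}+s_iw_{b_i})^{\mathsf H}-I_d\Big\|_2\le C\sqrt\eta .$$

*Remark 2:* If one selects a fixed proportion of the Walsh functions instead of pairing them, the constant in (a) is at least of order $\sqrt{\log p}$, whichever functions are selected; see [11], [12]. Part (b) has the dimension-free accuracy of the Marcus–Spielman–Srivastava partition theorem [13]. It uses sums of pairs instead of a subset, and in return the choice does not depend on the vectors.

In what follows, $C$ and $c$ are positive absolute constants that may change from line to line, and $\langle x,y\rangle=y^{\mathsf H}x$. We use the norm
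$$\|x\|_\psi=\inf\Big\{\sigma>0:\ \frac1p\sum_{j=1}^p e^{|x_j|^2/\sigma^2}\le2\Big\},$$
which satisfies $\|x\|_\psi\le2\|x\|_\infty$.

### D. Organization

Section II proves Theorem 2 and derives Theorem 1(a) and Corollary 1. Section III gives the application to channel estimation and shows that the permutation cannot be omitted. Section IV discusses the hypotheses and related work. The Appendix proves a matrix lemma and Theorem 1(b).

## II. PROOF OF THE MAIN RESULT

Fix the data of Theorem 2. Put $\rho=\|R\|_2\ge1$ and $M=R^{\mathsf H}R-I_p$. The matrix $M$ has zero diagonal and $\|M\|_2\le\rho^2$. We write $M_G$ for its principal submatrix on an index set $G$.

We will use the bounds
$$p^{-1}\le\beta^2\le B^2+p^{-1},\qquad \|x\|_\psi\le\beta\quad(x\in K).\tag{4}$$
The first two follow from $y/(1+y)\le\log(1+y)\le y$. The last holds because convexity gives $e^{y/\beta^2}-1\le py$ for $0\le y\le B^2$.

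A *cell* is a nonempty compact convex subset of $K$. If $\ell$ is a real-valued affine function and $\xi$ minimizes $\Psi-\ell$ over a cell $\mathcal C$, then letting $\lambda\to0$ in (2) gives
$$(\Psi-\ell)(x)\ge(\Psi-\ell)(\xi)+\tfrac12\|x-\xi\|_\infty^2,\qquad x\in\mathcal C.\tag{5}$$
When $\ell=0$, we call the unique minimizer $\xi$ the *center* of the cell and $\Psi(\xi)$ its *height*.

The proof has three steps. We first cover $K$ by few cells, each of which behaves under $\Pi$ like a single subgaussian vector. We then show that the very large coordinates of every $x\in K$, apart from a set of small energy, are sent to nearly orthonormal columns of $R$. Finally, we cross the intermediate scales in a bounded number of chaining steps, after which the errors decay geometrically.

First, we construct the cover.

*Lemma 1:* For every $\sigma>0$, the set $K$ contains a $\sigma$-net for $\|\cdot\|_\psi$ with at most $\exp(640\tau^2/\sigma^2)$ points.

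*Proof:* Put $h=\sigma/8$ and generate a random sequence of cells, starting from $K$. Given a cell with center $\xi$, independently draw an integer $a\ge1$ with probability $2^{-a}$, a uniform index $j$, and a uniform $\omega\in\{\pm1,\pm\mathrm i\}$. Intersect the cell with
$$\{y:\operatorname{Re}(\bar\omega(y_j-\xi_j))\ge h\sqrt a\},$$
and stop if the result is empty. Otherwise, by (5), the height increases by at least $ah^2/2$. A run therefore visits at most $1+2\tau^2/h^2$ centers.

Suppose that $x$ lies in the current cell and $\|x-\xi\|_\psi>4h$. Then, for some $a$, more than $e^{-a}p$ indices satisfy $|x_j-\xi_j|\ge2h\sqrt a$. Indeed, if this failed for all $a$, then for uniform $j$ the variable $Y=|x_j-\xi_j|^2/(4h^2)$ would satisfy $\Pr(Y>y)\le e^{1-y}$. This would give $\mathbb Ee^{Y/4}\le\frac43e^{1/4}<2$. The next cut thus uses this value of $a$ and retains $x$ with probability at least $2^{-a}e^{-a}/4\ge e^{-4a}$.

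It follows, by induction on $\lfloor2(\tau^2-H)/h^2\rfloor$, that a run started from a cell of height $H$ containing $x$ visits a center within $4h$ of $x$ with probability at least $\exp(-8(\tau^2-H)/h^2)$.

Now take a subset of $K$ whose points are more than $8h$ apart. Each center is within $4h$ of at most one of them, so their number is at most $(1+2\tau^2/h^2)e^{8\tau^2/h^2}\le e^{10\tau^2/h^2}$. A maximal such subset is the required net. ∎

We will work with a decoupled form of $Z$. Fix disjoint sets $J_1,J_2\subset\{1,\dots,p\}$ with $|J_1\cup J_2|\le p/2$. For $\nu=1,2$, let $P_\nu$ be the coordinate projection onto $J_\nu$, and let $\mathcal F_\nu$ be the $\sigma$-field generated by $(\pi(i),\varepsilon_i)_{i\in J_\nu}$. Define
$$A_\nu=RP_\nu\Pi,\qquad Q(x,y)=\operatorname{Re}\langle A_1x,A_2y\rangle .$$

Condition on $\mathcal F_2$ and reveal the pairs $(\pi(i),\varepsilon_i)$, $i\in J_1$, one at a time. Each $\pi(i)$ is then uniform on at least $p/2$ indices. Hence, for $v\in\mathbb C^p$ and $w_i\in\mathbb C$ determined by the past,
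$$\mathbb E\big[e^{\operatorname{Re}(\bar w_i\varepsilon_iv_{\pi(i)})}\,\big|\,\text{past}\big]\le1+\frac2p\sum_j\big(\cosh(|w_i||v_j|)-1\big).\tag{6}$$
If $\|v\|_\psi\le\sigma$, then $p^{-1}\sum_j|v_j|^{2q}\le q!\,\sigma^{2q}$ for all integers $q\ge1$. Since $q!/(2q)!\le1/(2^qq!)$, the right side of (6) is then at most $2e^{\sigma^2|w_i|^2/2}-1\le e^{\sigma^2|w_i|^2}$.

The next lemma extends this estimate from one vector to a cell. Its proof uses the regret bound for following the regularized leader in online learning [14].

*Lemma 2:* Let $\mathcal C$ be a cell, and let $\xi\in\mathbb C^p$ satisfy $\|x-\xi\|_\psi\le\sigma$ for all $x\in\mathcal C$. If $w$ is $\mathcal F_2$-measurable and supported on $J_1$, then
$$\mathbb E\Big[\sup_{x\in\mathcal C}e^{\operatorname{Re}\langle\Pi(x-\xi),w\rangle}\,\Big|\,\mathcal F_2\Big]\le\exp\Big(\frac{\tau^2}{\sigma^2}+\frac32\sigma^2\|w\|_2^2\Big).$$

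*Proof:* Relabel so that $J_1=\{1,\dots,m\}$. Let
$$V_i=\max_{x\in\mathcal C}\Big[\sum_{l\le i}\operatorname{Re}\big(\bar w_l\varepsilon_l(x-\xi)_{\pi(l)}\big)-\frac{\Psi(x)}{\sigma^2}\Big],$$
and let $x^{(i)}$ be the maximizer. By (5) and the inequality $|w_i|d-d^2/(2\sigma^2)\le\sigma^2|w_i|^2/2$,
$$V_i\le V_{i-1}+\operatorname{Re}\big(\bar w_i\varepsilon_i(x^{(i-1)}-\xi)_{\pi(i)}\big)+\tfrac12\sigma^2|w_i|^2 .$$
The vector $x^{(i-1)}$ is determined by the past, and $V_0\le0$. Iterating (6) gives $\mathbb E[e^{V_m}|\mathcal F_2]\le\exp(\frac32\sigma^2\|w\|_2^2)$. The supremum in the lemma is at most $e^{V_m+\tau^2/\sigma^2}$. ∎

Second, we treat the large coordinates. We need to know that a small, well-conditioned set of columns can be extended by almost any further column. The following lemma is proved by the barrier method of Batson, Spielman, and Srivastava [15].

*Lemma 3:* For each $\gamma\in(0,1]$, there is a family of *admissible* subsets of $\{1,\dots,p\}$ that contains the empty set and has the following properties. Every admissible $G$ satisfies $\|M_G\|_2\le2\gamma\rho^2$. Moreover, $G\cup\{i\}$ is admissible for all but at most $16\gamma^{-2}\sqrt{(|G|+1)p}$ indices $i\notin G$.

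*Proof:* This is given in Appendix A. ∎

Until the proof of Theorem 2, fix $t$ with $\max\{\tau,\beta\}\le t\le1/2$, and put
$$\Delta=t\rho,\qquad\sigma_*=t^{-12}p^{-1/2}.$$
Let $\hat x$ be the vector obtained from $x$ by setting to zero all entries of modulus at most $\sigma_*$.

*Lemma 4:* Suppose that $\sigma_*<\beta$. With probability at least $1-2e^{-t^2/\beta^2}$, every $x\in K$ admits a decomposition $\hat x=x'+x''$ into disjointly supported vectors such that $\|x''\|_2\le Ct$ and $\Pi x'$ is supported on a set $G$ with $\|M_G\|_2\le2\Delta^2$.

*Proof:* Since $p\beta^2>2^{24}$, (4) shows that $\log(1+pB^2)>1$. Thus $B>\beta>\sigma_*$. Put $\alpha_l=2^{-l}B$, and let $l_*$ be the least integer with $5\alpha_{l_*}\le\sigma_*$. For $0\le l\le l_*$,
$$a_l\overset{def}{=}\alpha_l\sqrt p\ge t^{-12}/10>400 .$$

*Encoding.* Given $x\in K$, we construct nested cells containing $x$ whose centers satisfy $\|x-\xi^l\|_\infty\le2\alpha_l$. The cell for $l=0$ is $K$.

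Stage $l\ge1$ begins with the cell of stage $l-1$. While its current center $\xi$ has a coordinate with $|x_j-\xi_j|>2\alpha_l$, take the least such $j$. Let $q$ be a Gaussian integer nearest to $(x_j-\xi^{l-1}_j)/\alpha_l$, and intersect the cell with
$$\{y:\ |y_j-\xi_j^{l-1}-\alpha_lq|\le\alpha_l/\sqrt2\}.$$
There are at most $81$ possible values of $q$, and the new cell contains $x$. All later centers are within $\sqrt2\alpha_l$ of $x$ in coordinate $j$. Therefore $j$ is not chosen again in this stage, and the center has moved by more than $\alpha_l/2$.

If stage $l$ makes $N_l$ cuts, then (5) gives
$$\sum_lN_l\alpha_l^2\le8\tau^2.\tag{7}$$
The *record* of a stage is its unordered set of pairs $(j,q)$. The first $l$ records determine $\xi^1,\dots,\xi^l$, and hence the sets
$$I_0=\emptyset,\qquad I_l=I_{l-1}\cup\{j:|\xi^l_j|>3\alpha_l\}.$$
We have $|x_j|>\alpha_l$ on $I_l$ and $|x_j|\le5\alpha_l$ off $I_l$. Consequently $|I_l|\le\alpha_l^{-2}\le p/2$, and $I_{l_*}$ contains the support of $\hat x$.

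*Scanning.* Use Lemma 3 with $\gamma=t^2$. Starting from $G=\emptyset$, scan $I_1,\ I_2\setminus I_1,\dots,I_{l_*}\setminus I_{l_*-1}$, each in increasing order. At index $j$, reveal $\pi^{-1}(j)$. Add this position to $G$ if the enlarged set is admissible, and otherwise *reject* $j$.

Let $b_l$ be the number of rejected indices in $I_l$, and let $x''$ be the restriction of $\hat x$ to the rejected indices. Then $x'=\hat x-x''$ has the required property, and
$$\|x''\|_2^2\le100\sum_{l=1}^{l_*}\alpha_l^2b_l.\tag{8}$$

*Counting rejections.* Fix a sequence of $l$ records that arises from some $x\in K$. At every step in the scan of $I_l$, the conditional probability of rejection is at most
$$\frac{16t^{-4}\alpha_l^{-1}\sqrt p}{p/2}=\frac{32t^{-4}}{a_l}\le70a_l^{-2/3}.$$
Hence $\mathbb E\,a_l^{b_l/3}\le\exp(70\alpha_l^{-2}a_l^{-1/3})$.

Give this sequence of records the weight $\prod_{m=1}^l a_m^{-3N_m}$. The total weight of all sequences is at most
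$$\prod_{m=1}^l(1+81a_m^{-3})^p\le\exp(C\alpha_l^{-2}a_l^{-1}).$$
Apply Markov's inequality to the weighted sum of the variables $a_l^{b_l/3}$. Except with probability $e^{-lt^2/\beta^2}$, every $x\in K$ satisfies
$$b_l\log a_l\le9\sum_{m=1}^lN_m\log a_m+C\alpha_l^{-2}a_l^{-1/3}+3lt^2/\beta^2 .$$
Now $\log a_m\le(1+l-m)\log a_l$, and $B^2/\beta^2=\log(1+a_0^2)\le3(1+l)\log a_l$. Therefore
$$\alpha_l^2b_l\le9\sum_{m=1}^l(1+l-m)4^{m-l}N_m\alpha_m^2+Ca_l^{-1/3}+9l(l+1)4^{-l}t^2 .$$
By (7), the sum over $l$ is at most $C(\tau^2+t^4+t^2)\le Ct^2$. The lemma follows from (8) and a union bound over $l$. ∎

Third, we set up the chain. Let $L=48$, and let $T\ge L$ be the least integer with $2^{L-T}\le\Delta$. Put $\sigma_0=\min\{\beta,\sigma_*\}\ge p^{-1/2}$ and
$$\sigma_s=\begin{cases}p^{-1/2}(\sigma_0\sqrt p)^{1-s/L},&0\le s\le L,\\ p^{-1/2}\,2^{L-s},&L<s\le T,\end{cases}\qquad E_s=\frac{t^2}{\sigma_s^2}.$$
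Then $\sigma_{s-1}/\sigma_s\le t^{-1/4}$ for $1\le s\le L$. The numbers $E_s$ are nondecreasing, with $E_0\ge t^2/\beta^2\ge1$ and $E_0\ge pt^{26}$.

For $x\in K$ and $s\ge1$, let $x^s$ be a nearest point of the $\sigma_s$-net of Lemma 1. If $\sigma_0=\beta$, put $x^0=0$. Otherwise put $x^0=\hat\xi$, where $\xi$ is a nearest point of the $\sigma_0$-net. Define the residuals and increments
$$y^s=x-x^s,\qquad v^0=x^0,\qquad v^s=x^s-x^{s-1}\quad(s\ge1).$$
In every case $\|y^s\|_\psi\le3\sigma_s$. As $x$ varies, $v^s$ takes at most $e^{CE_s}$ values.

Apply Lemma 2, with $\sigma=3\sigma_s$, to the intersection of $K$ with each ball of the net, and sum over the net. When $s=0$ and $\sigma_0=\beta$, apply it to $K$ itself. This yields
$$\mathbb E\Big[\sup_{x\in K}e^{\operatorname{Re}\langle\Pi y^s,w\rangle}\,\Big|\,\mathcal F_2\Big]\le\exp\big(CE_s+C\sigma_s^2\|w\|_2^2\big)\tag{9}$$
for every $\mathcal F_2$-measurable $w$ supported on $J_1$. The same holds with the indices $1$ and $2$ exchanged.

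*Lemma 5:* With probability at least $1-Ce^{-t^2/\beta^2}$, the following hold for all $x\in K$.

(i) For $0\le s\le T$ and $\nu=1,2$, we have $\|A_\nu y^s\|_2\le C(\sigma_s\sqrt p+\Delta)$.

(ii) For $0\le s\le T$,
$$|Q(y^s,v^s)|\le C\Delta\|A_2v^s\|_2,\qquad|Q(v^s,y^s)|\le C\Delta\|A_1v^s\|_2 .$$
For $s>L$, also $|Q(y^{s-1},v^s)|\le C\Delta\|A_2v^s\|_2$.

(iii) For $0\le s\le L$, there is a vector $\zeta\in\mathbb C^n$ such that
$$\|\zeta\|_2\le C\Delta,\qquad\|R^{\mathsf H}(A_2y^s-\zeta)\|_\infty\le C\rho\sigma_s\sqrt{\log(1/t)}.$$

(iv) For $1\le s\le L$,
$$|Q(v^s,v^s)|\le C\Delta\big(1+\Delta+\|A_1v^s\|_2+\|A_2v^s\|_2\big).$$

*Proof:* For each assertion and each $s$, we exclude an event of probability at most $Ce^{-E_s}$. This suffices, since $\sum_se^{-E_s}\le Ce^{-E_0}$.

(i) Let $g$ be an independent standard Gaussian vector in $\mathbb C^n\cong\mathbb R^{2n}$, and put $\lambda=c/(\sigma_s\rho)$. Integrate (9), with $w=\lambda P_\nu R^{\mathsf H}g$, over $g$. For small enough $c$,
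$$\mathbb E\sup_xe^{\lambda^2\|A_\nu y^s\|_2^2/2}\le e^{CE_s}\,\mathbb E\,e^{C\sigma_s^2\lambda^2\|R^{\mathsf H}g\|_2^2}\le\exp\big(CE_s+C\sigma_s^2\lambda^2p\big).$$
Here we used $\mathbb Ee^{\theta\|R^{\mathsf H}g\|_2^2}\le e^{4\theta\|R\|_F^2}$ for $0\le\theta\le1/(4\rho^2)$. Markov's inequality gives (i), because $E_s/\lambda^2\le C\Delta^2$.

(ii) Fix a value $v$ of $v^s$ and put $w=P_1R^{\mathsf H}A_2v$. Then $Q(y^s,v)=\operatorname{Re}\langle\Pi y^s,w\rangle$. If $w\ne0$, apply (9) to $\pm\lambda w$ with $\lambda=t/(\sigma_s^2\|w\|_2)$. Markov's inequality and a union bound over $v$ give
$$|Q(y^s,v)|\le CE_s/\lambda=Ct\|w\|_2\le C\Delta\|A_2v\|_2 .$$
The second bound is symmetric. The third is proved in the same way, since $\sigma_{s-1}=2\sigma_s$ for $s>L$.

(iii) Put $\lambda=c/(\sigma_s\rho)^2$, and define $h>0$ by $\lambda h^2=26\log(1/t)$. For $m\in\mathbb Z[\mathrm i]^p$, let
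$$\zeta_m=hRm,\qquad|m|=\sum_i\big(|\operatorname{Re}m_i|+|\operatorname{Im}m_i|\big).$$
Apply (9), with the indices exchanged, to $w=2\lambda P_2R^{\mathsf H}\zeta_m$. For small enough $c$,
$$\mathbb E\sum_m\sup_x\exp\Big(\lambda\big[2\operatorname{Re}\langle A_2y^s,\zeta_m\rangle-\tfrac12\|\zeta_m\|_2^2-h^2|m|\big]\Big)\le e^{CE_s}\sum_mt^{26|m|}.$$
The last sum is at most $(1+4t^{26})^{2p}\le e^{8E_s}$. So, except with probability $e^{-E_s}$, the expression in square brackets is at most $CE_s/\lambda\le C\Delta^2$ for all $x$ and $m$.

Given $x$, choose $m$ to minimize $\|A_2y^s-\zeta_m\|_2^2+h^2|m|$. Comparison with $m=0$ shows that the bracket is at least $\frac12\|\zeta_m\|_2^2$. Hence $\|\zeta_m\|_2\le C\Delta$.

Next, compare $m$ with $m+\omega e_i$, where $\omega\in\{\pm1,\pm\mathrm i\}$. The $i$-th column $r_i$ of $R$ is a unit vector, so this gives $\operatorname{Re}\langle A_2y^s-\zeta_m,\omega r_i\rangle\le h$. Thus $\|R^{\mathsf H}(A_2y^s-\zeta_m)\|_\infty\le\sqrt2h$, as required.

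(iv) The event in (iii) belongs to $\mathcal F_2$. Condition on $\mathcal F_2$ and assume that this event holds. Fix a value $v$ of $v^s=y^{s-1}-y^s$. Subtracting the vectors supplied by (iii) gives an $\mathcal F_2$-measurable $\zeta$ with $\|\zeta\|_2\le C\Delta$, for which $w=P_1R^{\mathsf H}(A_2v-\zeta)$ satisfies
$$\|w\|_\infty\le C\rho\sigma_{s-1}\sqrt{\log(1/t)},\qquad\|w\|_2\le CW,$$
where $W=\rho(1+\Delta+\|A_2v\|_2)$. We have
$$|Q(v,v)|\le|\operatorname{Re}\langle\Pi v,w\rangle|+C\Delta\|A_1v\|_2.\tag{10}$$

Put $\lambda=t/(\sigma_s^2W)$ and $\bar\sigma=6\sigma_{s-1}\ge\|v\|_\psi$. Each number $\theta=\lambda|w_i|$ satisfies
$$\theta\bar\sigma\le Ct(\sigma_{s-1}/\sigma_s)^2\sqrt{\log(1/t)}\le Ct^{1/4}.$$
It follows that
$$\cosh(\theta|v_j|)-1\le\theta^2|v_j|^2e^{\theta|v_j|}\le C\theta^2\Big(|v_j|^2+\bar\sigma^2t^{24}e^{|v_j|^2/\bar\sigma^2}\Big).$$
To check the last inequality, let $y=|v_j|/\bar\sigma$. If $y\le t^{-1/4}$, then $e^{\theta|v_j|}\le C$. Otherwise, use $y^2e^{Cy}\le C'y^{-96}e^{y^2}\le C't^{24}e^{y^2}$.

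Since $\|v\|_2\le2$ and $\bar\sigma^2t^{24}\le36/p$, the average of these bounds over $j$ is at most $C\theta^2/p$. Iterating (6), and using $p\sigma_s^2\ge1$, we obtain
$$\mathbb E\big[e^{\pm\lambda\operatorname{Re}\langle\Pi v,w\rangle}\,\big|\,\mathcal F_2\big]\le e^{C\lambda^2\|w\|_2^2/p}\le e^{CE_s}.$$
Markov's inequality and a union bound over $v$ give $|\operatorname{Re}\langle\Pi v,w\rangle|\le CE_s/\lambda=CtW$. Together with (10), this proves (iv). ∎

We can now assemble these estimates.

*Proof of Theorem 2:* Put $Z_J=\sup_{x\in K}|Q(x,x)|$ and $D_\nu=\sup_{x\in K}\|A_\nu x\|_2$. We claim that, for each $t\ge\max\{\tau,\beta\}$,
$$Z_J\le Ct\rho\,(1+t\rho+D_1+D_2)\tag{11}$$
with probability at least $1-Ce^{-t^2/\beta^2}$.

For $t>1/2$ this follows from $Z_J\le\rho^2$. For $t\le1/2$, assume the conclusion of Lemma 5, and that of Lemma 4 if $\sigma_*<\beta$. By bilinearity,
$$Q(x,x)=\sum_{s=0}^T\big[Q(v^s,v^s)+Q(y^s,v^s)+Q(v^s,y^s)\big]+Q(y^T,y^T).\tag{12}$$

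If $v^0\ne0$, write $v^0=x'+x''$ by applying Lemma 4 to the net point that defines it. Since $J_1$ and $J_2$ are disjoint, $|Q(x',x')|\le\|M_G\|_2\le2\Delta^2$. Also $\|A_\nu x'\|_2^2\le1+2\Delta^2$ and $\|A_\nu x''\|_2\le C\Delta$. Hence
$$|Q(v^0,v^0)|\le C\Delta(1+\Delta),\qquad\|A_\nu v^0\|_2\le C(1+\Delta).$$

The points $x^s$ with $s\ge1$ belong to $K$, so $\|A_\nu v^s\|_2\le2D_\nu+C(1+\Delta)$ for every $s$. By (ii) and (iv), each of the $49$ summands with $s\le L$ in (12) is at most $C\Delta(1+\Delta+D_1+D_2)$ in modulus.

For $L<s\le T$ we have $\Delta<2\cdot2^{L-s}$, so (i) gives $\|A_\nu v^s\|_2\le C2^{L-s}$. The corresponding summand equals $Q(y^{s-1},v^s)+Q(v^s,y^s)$, and by (ii) its modulus is at most $C\Delta2^{L-s}$. Lastly, (i) gives $|Q(y^T,y^T)|\le C\Delta^2$. This proves (11).

Let $\Theta$ be the least $t\ge\max\{\tau,\beta\}$ for which (11) holds. Integrating the tail bound gives $\rho\|\Theta\|_{L_{2u}}\le C\Delta_u$. Next, let $D=\sup_{x\in K}\|R\Pi x\|_2$, so that $D^2\le1+Z$. Jensen's inequality in the signs outside $J_\nu$ gives
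$$\|D_\nu\|_{L_{2u}}\le\|D\|_{L_{2u}}\le1+\|Z\|_{L_u}^{1/2}.$$
By the Cauchy–Schwarz inequality,
$$\|Z_J\|_{L_u}\le C\Delta_u\big(1+\Delta_u+\|Z\|_{L_u}^{1/2}\big).\tag{13}$$

If $p<4$, then (4) gives $Z\le\rho^2\le4\Delta_u^2$. If $p\ge4$, choose $J=(J_1,J_2)$ uniformly among pairs of disjoint sets of size $\lfloor p/4\rfloor$. For $i\ne j$, the probability that $i\in J_1$ and $j\in J_2$ is a fixed number $\kappa\ge1/64$. Since $M$ has zero diagonal,
$$\mathbb E_JQ(x,x)=\kappa\langle M\Pi x,\Pi x\rangle .$$
Thus $Z\le64\,\mathbb E_JZ_J$, and (13) also holds with $Z$ on the left. Solving that inequality gives $\|Z\|_{L_u}\le C(\Delta_u+\Delta_u^2)$. Markov's inequality now yields (3). ∎

To apply the theorem, we use the following inequality from [16], valid in real or complex $L_q$ for $1<q\le2$:
$$\|f+g\|_q^2+\|f-g\|_q^2\ge2\|f\|_q^2+2(q-1)\|g\|_q^2 .$$
Restricting to lines shows that $\|\cdot\|_q^2/(2(q-1))$ satisfies (2) with $\|\cdot\|_q$ in place of $\|\cdot\|_\infty$.

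*Proof of Theorem 1(a):* Take
$$K=\{Ux:\ \|x\|_2\le1,\ \|x\|_1\le\sqrt S\},\qquad B=\mu_U\sqrt{S/p}.$$
Let $q$ be the exponent conjugate to $q'=2\log(ep/S)$. Hölder's inequality gives $\|Ux\|_\infty\le\kappa\|x\|_q$ with $\kappa=\mu_Up^{1/q'-1/2}$. It also gives $\|x\|_q\le S^{1/2-1/q'}$ whenever $Ux\in K$. Hence $\Psi(Ux)=\kappa^2\|x\|_q^2/(2(q-1))$ satisfies (2) and is bounded by
$$\tau^2=e\mu_U^2(S/p)\log(ep/S).$$

Choose $u=z\log(ep)$. Since $\log(ep)\le2\log(1+S)\log(ep/S)$, we have $\beta^2u\le z\tau^2$. Therefore
$$\Delta_u^2\le4ez\,\mu_U^2S\log(ep/S)/\operatorname{sr}(R),$$
and the claim follows from (1) and (3). ∎

*Proof of Corollary 1:* Take $R=I_{p/2}\otimes[1\ 1]$ and $u=1$. Realize the pairing by $a_i=\pi(2i-1)$, $b_i=\pi(2i)$, and $s_i=\varepsilon_{2i-1}\varepsilon_{2i}$.

(a) Write $f_x=\sum_jx_j\varphi_j$, so that $\|x\|_\infty\le\mu\|f_x\|_{L_{4/3}}$. For a small absolute constant $\kappa$, let
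$$K=\{x:\ \|x\|_2\le1,\ \mu\|f_x\|_{L_{4/3}}\le\kappa\},\qquad\Psi(x)=\tfrac32\mu^2\|f_x\|_{L_{4/3}}^2 .$$
We may take $\tau^2=\frac32\kappa^2$ and $B=\kappa$. If $p$ exceeds an absolute constant, then (3) and (4) give $Z<1$ with probability at least $1/2$.

A unit coefficient vector from either subspace has $\|R\Pi x\|_2^2\in\{0,2\}$, so on this event it lies outside $K$. Thus $\|f\|_{L_2}\le C\mu\|f\|_{L_{4/3}}$ on both subspaces. For bounded $p$, the same bound follows from $\|x\|_2\le\sqrt p\|x\|_\infty$. Now use $\|f\|_{L_{4/3}}^2\le\|f\|_{L_1}\|f\|_{L_2}$.

(b) Apply Theorem 2 to $K=\{(\langle h,w_j\rangle)_j:\|h\|_2\le1\}$, with $\Psi(x)=\eta\|x\|_2^2/2$ and $B^2=\eta\ge1/p$. ∎

## III. APPLICATION: CHANNEL ESTIMATION WITH SUBARRAY RECEIVERS

### A. Problem Setup

Consider a uniform linear array with $p=nk$ antennas and $n$ radio-frequency (RF) chains. In the virtual representation of [17], the channel from a single-antenna transmitter is $Uh$. Here $U$ is the unitary Fourier matrix, and $h$ is approximately sparse when there are few propagation paths. An analog network $W\in\mathbb C^{n\times p}$ combines the antenna signals, so a pilot of energy $\mathcal E$ produces
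$$y=W(\sqrt{\mathcal E}\,Uh+w),\qquad w\sim\mathcal{CN}(0,I_p).$$

A Gaussian network requires $np$ connections. We consider the *subarray* architecture, in which each antenna feeds exactly one chain with a fixed polarity, and each chain adds $k$ antennas. This requires only $p$ connections.

### B. Sparse Channel Estimation

Let $e_S(h)$ be the $\ell_1$ distance from $h$ to the set of $S$-sparse vectors. We use the following standard result.

*Theorem 3 ([1, Theorem 6.12]):* Suppose that $A\in RIP(2S,0.6)$ and $\|b-Ah\|_2\le\eta$. Then every minimizer $h^\sharp$ of $\|h'\|_1$ subject to $\|b-Ah'\|_2\le\eta$ satisfies
$$\|h^\sharp-h\|_2\le C\big(e_S(h)/\sqrt S+\eta\big).$$

The estimation scheme has two parts.

*Wiring:* Partition the antennas uniformly at random into $n$ groups of size $k$, and choose independent random polarities. The wiring is then kept fixed.

*Reconstruction:* Solve the program in Theorem 3 with $A=WU$, $b=y/\sqrt{\mathcal E}$, and $\eta=\sqrt{2p/\mathcal E}$.

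*Theorem 4:* Let $2S\le p$, $z\ge1$, and $n\ge CzS\log(ep/S)$. With probability at least $1-p^{-z}$, the wiring has the following property. For every channel $h$,
$$\|h^\sharp-h\|_2^2\le C\Big(\frac{e_S(h)^2}{S}+\frac p{\mathcal E}\Big)$$
with probability at least $1-(2/e)^n$ over the noise.

*Proof:* We have $W=R\Pi$, where $R=I_n\otimes[1\ \cdots\ 1]$ has stable rank $n$. Theorem 1 therefore gives $WU\in RIP(2S,0.6)$ with the stated probability. Since $WW^{\mathsf H}=kI_n$, the variable $\|Ww\|_2^2/k$ is a sum of $n$ independent standard exponentials. Chernoff's bound gives $\Pr(\|Ww\|_2^2>2p)\le(2/e)^n$. Theorem 3 completes the proof. ∎

The number of chains is of the smallest order that permits uniform stable recovery with any linear network [1, Ch. 10]. The noise term has the order of the least-squares error of a receiver with $p$ chains.

*Remark 3:* If the groups consist of consecutive antennas, as in the block matrices of [7] and [8], then no choice of polarities achieves this for fixed $k\ge2$ and large $p$. The argument adapts the use of arithmetic progressions in [18].

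Color each of the $n$ groups by its polarity pattern. By van der Waerden's theorem, there is a monochromatic progression of groups whose length $m$ tends to infinity with $p$. Let $d$ be its common difference. Choose signs on the first two antennas of one of these groups so that they cancel in its chain, and repeat them along the progression. This gives a vector $f$ with $Wf=0$.

The vector $h=U^{\mathsf H}f$ satisfies $\|h\|_2=\sqrt{2m}$ and
$$|h_j|\le\frac2{\sqrt p}\Big|\sum_{l=0}^{m-1}e^{2\pi\mathrm i\,jld/n}\Big|.$$
Since $d$ has additive order at least $m$ modulo $n$, the usual Dirichlet kernel estimate gives $\|h\|_1\le C\sqrt p\log m$. If $WU\in RIP(2S,0.6)$, then Theorem 3 with $b=0$ and $\eta=0$ gives $\|h\|_2\le C\|h\|_1/\sqrt S$. Hence $S\le Cp(\log m)^2/m=o(p)$. The interleaved wiring, by contrast, supports $S$ proportional to $p$.

## IV. DISCUSSION

For mixing matrices with unit-norm columns, Theorem 1 shows that a single number decides whether an interleaved system has the RIP. Neither structural hypothesis can simply be dropped. Remark 3 shows this for the permutation, so the theorem makes no claim about the unpermuted matrices of [7]. As for the column norms, ordinary subsampling corresponds to a mixing matrix of stable rank $n$ with zero columns, and it can require an additional factor $\log S$ [6].

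We have not optimized the constants. The converse is sharp for fixed $\delta$ and bounded coherence, and we do not claim that (1) is sharp in all parameters for every individual pair $(R,U)$.

The closest earlier result on general mixing matrices is that of Zhang et al. [9]. It uses signs without a permutation, requires a tight frame, and has $\log^2S\log^2p$ where (1) has $\log(ep/S)$. For block sums of randomly sampled rows, Nelson, Price, and Wootters [19] obtained $O(\delta^{-2}S\log p\log^2(S\log p))$ measurements using blocks of polylogarithmic size. Bourgain, Dirksen, and Nelson [20] analyzed sparse random embeddings of general sets, with polylogarithmic losses.

Random permutations were proposed as scramblers for fast sensing by Do et al. [21]. Ailon and Rauhut [22] and Chiclana [23] reached the optimal number of rows with particular products of randomized orthogonal transforms, in restricted ranges of sparsity. Kasiviswanathan and Rudelson [24] gave stable-rank conditions for the RIP of a fixed matrix multiplied by a random one, in models such as independent subgaussian entries. In Theorem 1, the random factor has only one nonzero entry in each row and column.

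Several ideas in the proof have earlier sources, in addition to [14] and [15]. The separation of large and small contributions goes back to Kahn and Szemerédi [25], and Corollary 1(b) contains a signed analogue of their eigenvalue bound for random regular graphs. The use of one convex potential to pay for corrections at all amplitude levels, as in (7), appears in [5]. Minimizing a potential under accumulated constraints is familiar from totally corrective boosting [26]. Lemma 3 is a sequential relative of the selection theorems of Bourgain and Tzafriri [27]. What allows an arbitrary matrix $R$ to be handled without logarithmic loss is the rejection argument of Lemma 4, together with the flattening in Lemma 5(iii), which reduces the intermediate scales to a fixed number of steps.

## APPENDIX

### A. Proof of Lemma 3

Let $H=M/\rho^2$. For $0\le g\le p$, put
$$u_g=\gamma+\sum_{l=1}^g\frac{\gamma}{2\sqrt{lp}}\le2\gamma .$$
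Call a set $G$ of size $g$ admissible if both matrices $u_gI\mp H_G$ are positive definite and satisfy
$$\operatorname{tr}(u_gI\mp H_G)^{-1}\le2g/\gamma .$$
The empty set is admissible by convention, and the norm bound is immediate.

Fix an admissible $G$ with $g<p$, and consider the upper sign. Put
$$\theta=4\gamma^{-2}\sqrt{(g+1)p},\qquad h=u_{g+1}-u_g=\frac2{\gamma\theta},\qquad X=(u_{g+1}I-H_G)^{-1}.$$
Let $b_i$ be the restriction to $G$ of the $i$-th column of $H$. Then $\sum_ib_ib_i^{\mathsf H}=(H^2)_G\preceq I$. Hence all but at most $2\theta$ indices satisfy
$$b_i^{\mathsf H}Xb_i\le\frac{\operatorname{tr}X}{\theta}\le\frac\gamma2,\qquad b_i^{\mathsf H}X^2b_i\le\frac{\operatorname{tr}X^2}{\theta}.$$

Take such an index $i\notin G$. Since $H_{ii}=0$, the Schur complement of the old block in $u_{g+1}I-H_{G\cup\{i\}}$ is $u_{g+1}-b_i^{\mathsf H}Xb_i\ge\gamma/2$. The enlarged matrix is therefore positive definite, and the trace of its inverse equals
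$$\operatorname{tr}X+\frac{1+b_i^{\mathsf H}X^2b_i}{u_{g+1}-b_i^{\mathsf H}Xb_i}\le\operatorname{tr}X+h\operatorname{tr}X^2+\frac2\gamma\le\operatorname{tr}(u_gI-H_G)^{-1}+\frac2\gamma .$$
The last step uses $(y+h)^{-1}+h(y+h)^{-2}\le y^{-1}$ for $y>0$. The same argument applies to $-H$, so at most $4\theta$ indices are excluded in total. ∎

### B. Proof of Theorem 1(b)

We use two published facts about Rademacher sums.

The first is Talagrand's minoration [28, Ch. 5]. If real vectors $t^1,\dots,t^m$ satisfy $\|t^j\|_\infty\le b$ and $\|t^j-t^{j'}\|_2\ge a$ for $j\ne j'$, then
$$\mathbb E\max_j\sum_i\varepsilon_it^j_i\ge c\min\{a\sqrt{\log m},\,a^2/b\}.\tag{14}$$
For complex vectors, apply this to their concatenated real and imaginary parts. It follows that (14) holds with moduli on the left and with $c/2$ in place of $c$.

The second fact is that any norm $F$ of a vector-valued Rademacher sum satisfies $\mathbb EF^2\le2(\mathbb EF)^2$ [29]. The Paley–Zygmund inequality then gives $\Pr(F\ge\mathbb EF/4)\ge9/32$.

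Write $\rho=\|R\|_2$, and let $\mu\ge\mu_U$. Since $S\log(ep/S)\le p$, we may assume that $\rho$ exceeds any prescribed constant depending on $\mu$.

Choose unit vectors $y$ and $v$ with $R^{\mathsf H}y=\rho v$. The columns of $R$ have unit norm, so $\|v\|_\infty\le1/\rho$. Let $u_j$ be the $j$-th column of $U$, and put
$$X_j=\langle\Pi u_j,v\rangle,\qquad F=\max_{|I|=S}\Big(\sum_{j\in I}|X_j|^2\Big)^{1/2}.$$
Because $\|Ax\|_2\ge\rho|\langle\Pi Ux,v\rangle|$, the RIP implies $\rho F\le\sqrt2$. Also $\sum_j|X_j|^2=1$, so $F^2\ge S/p$. Hence $\rho^2\le2p/S$, and we can fix $S$ disjoint groups of $m=\lfloor\sqrt\rho\rfloor$ columns each.

For $j\ne j'$, the permutation statistic
$$Y_{jj'}=\sum_i|v_i|^2\,|(u_j-u_{j'})_{\pi(i)}|^2$$
has mean $2/p$. Its variance is at most
$$\frac{\|v\|_4^4\,\|u_j-u_{j'}\|_4^4}{p-1}\le\frac{16\mu^2}{\rho^2p^2}.$$
Call a group *separated* if $Y_{jj'}\ge1/p$ for all pairs in it. By Chebyshev's inequality, a given group fails to be separated with probability at most $8\mu^2/\rho\le1/4$. So, with probability at least $1/2$, at least half of the groups are separated.

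Condition on such a permutation. Apply (14) to each separated group, with $a=p^{-1/2}$ and $b=\mu/(\rho\sqrt p)$. For large $\rho$, the expected maximum of $|X_j|$ over the group is at least $c\sqrt{(\log\rho)/p}$. Since $F$ is at least $S^{-1/2}$ times the sum of the group maxima,
$$\mathbb E[F\mid\pi]\ge c\sqrt{(S/p)\log\rho}.$$
After decreasing $c$, the same lower bound holds for $F$ itself with overall probability at least $9/64>1/10$. This event intersects the RIP event, so $\rho^2\log\rho\le Cp/S$.

Finally, either $\rho^2\le\sqrt{ep/S}$ or $\log(ep/S)\le4\log\rho$. In both cases $\rho^2\log(ep/S)\le Cp/S$, which is the required lower bound on $\operatorname{sr}(R)=p/\rho^2$. ∎
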